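# Tower: The log\* Limit of Iterating Distribution-Free Random Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In outsourced anomaly detection, an analyst's feedback can be used to tune the data owner's next release. The DPOAD framework does this under $(\epsilon,\gamma)$-random differential privacy (RDP). RDP is known to compose when the releases are fixed in advance. We determine how long it survives feedback when the releases concern the same $n$ i.i.d. records. We consider mechanisms that depend only on the histogram and satisfy RDP for every data distribution. For $\epsilon\le1$ and $\gamma\ge4/n$, the number of safe iterations is
$$\log^* n-\log^*\big(n(\epsilon^2+\gamma)\big)\pm O(1).$$
Below this number, every protocol keeps a small failure probability. Above it, an explicit protocol publishes the whole histogram with high probability. For $\epsilon=0$ and $\gamma=4/n$, feedback therefore reduces the number of safe releases from $\Omega(n)$ to $\log^*n\pm O(1)$. The composition theorem holds uniformly over finite domains, and rests on a weighted form of global hypercontractivity.

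**Index Terms:** random differential privacy, adaptive composition, anomaly detection, hypercontractivity.

## I. Introduction

A data owner who outsources anomaly detection wants typical records hidden and unusual ones visible. Random differential privacy [2] suits this goal, because it lets the $\epsilon$-DP inequality fail on a $\gamma$ fraction of neighbouring databases. Mohammady et al. [1] build the DPOAD framework on it. In a learning phase, the analyst estimates the data distribution from heavily perturbed excerpts. In a prediction phase, the owner uses the analyst's scores and sensitivity estimates to release data with less noise.

The early excerpts are too noisy for detection. A natural improvement is to release them again after the analyst has learnt more, and to keep refining the same records. There are two ways to repeat a release.

- In the *fixed setting*, all $k$ mechanisms are chosen in advance. Their combination is $(k\epsilon,k\gamma)$-RDP [2, Proposition 4.2].
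- In the *feedback setting*, each mechanism depends on earlier outputs. Given these outputs the records are no longer i.i.d., so the union bound does not apply.

This raises two questions. (i) How quickly can an analyst steer the failure event onto the actual database? (ii) Does RDP give any guarantee under feedback, given that a single release may publish a record exactly?

**Main Idea.** Call a histogram bin a *singleton* if it holds exactly one record. No i.i.d. model makes $s$ prescribed bins singletons with probability above $2^{1-s}$. An analyst who has located $s$ singletons thus knows an event that holds for the actual database and is rare under every distribution. A mechanism that answers only on this event may reveal $2^{\Omega(s)}$ further bins. Repetition gives a tower of exponentials.

To show that nothing is faster, we approximate the square root of the transcript's likelihood by a low-degree function of the database. We prove that one iteration raises the required degree by at most one exponential.

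**Contributions.** Throughout, mechanisms depend only on the histogram and are RDP for every distribution. We take $\epsilon,\gamma\in[0,1]$ and put
$$\kappa=\max\{1,\,n(\epsilon^2+\gamma)\},\qquad L=\log^*n-\log^*\kappa .$$

- We prove that $L-O_\delta(1)$ iterations with feedback have failure probability at most $\delta$ (Theorem IV.4). To our knowledge, this is the first adaptive composition theorem for RDP that is independent of the domain size.
- For $\gamma\ge4/n$ and large $n$, we construct a protocol, *Tower*, with $L+O_\delta(1)$ iterations. It publishes the histogram of a uniformly random database with probability at least $1-\delta$ (Theorem IV.7).
- We settle the two-phase case. For large $\kappa$, a second release with failure parameter $\eta$ is guaranteed a small constant failure probability once $\ln(1/\eta)$ is a large enough multiple of $\kappa$. A small multiple does not suffice (Theorem IV.8).

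These results describe what follows from the per-release RDP guarantee alone. They are not an attack on the particular mechanisms of [1], and they do not affect iterations on fresh, independent excerpts.

Section II gives the background and Section III describes Tower. Section IV contains the proofs. Section V discusses related work and Section VI concludes.

## II. Background

### A. Notions and Notations

**Data.** A database is $x\in\mathcal X^n$, where $\mathcal X$ is finite. A mechanism $M$ assigns to $x$ a distribution $M(x)$ on a countable set. As in [1], [2], it depends only on the multiset of records.

A *$Q$-pair* $(X,X')$ consists of $X\sim Q^n$ and a copy $X'$ in which one uniformly chosen record is redrawn from $Q$. We write $X^{(i)}$ when record $i$ is the one redrawn.

**Iterated Logarithm.** $\log^*t$ is the number of applications of $\log_2$ needed to bring $t$ to at most $1$. Multiplying $t$ by a constant changes $\log^*t$ by at most a constant.

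**Distances.** We write $\mu\approx_\epsilon\nu$ if $e^{-\epsilon}\nu\le\mu\le e^\epsilon\nu$ pointwise. The squared Hellinger distance is
$$h(\mu,\nu)=\tfrac12\|\sqrt\mu-\sqrt\nu\|_2^2=1-\textstyle\sum\sqrt{\mu\nu}\in[0,1].$$

**Concentration.** We use McDiarmid's inequality. If changing the $i$-th of several independent arguments changes $f$ by at most $c_i$, then each tail of $f$ at distance $u$ from its mean has probability at most $\exp(-2u^2/\sum c_i^2)$.

### B. Random Differential Privacy

**Definition II.1** (after [2]). $M$ is *$(\epsilon,\gamma)$-RDP* if, for every distribution $Q$ on $\mathcal X$, a $Q$-pair satisfies $\Pr[M(X)\not\approx_\epsilon M(X')]\le\gamma$.

If $\mu\approx_\epsilon\nu$, then $\sqrt{\mu\nu}\ge(\mu+\nu)/(2\cosh(\epsilon/2))$, and so $h(\mu,\nu)\le\epsilon^2/8$. Every $(\epsilon,\gamma)$-RDP mechanism therefore satisfies
$$\mathbb E\,h(M(X),M(X'))\le\kappa/n\quad\text{for every $Q$-pair.}\tag{1}$$

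**Definition II.2.** An *$(\epsilon,\gamma)$-protocol* with $k$ iterations specifies an $(\epsilon,\gamma)$-RDP mechanism $M_y$ for every history $y$ of fewer than $k$ outputs. Given a $P$-pair $(X,X')$, run it on $X$, so that $Y_j\sim M_{Y_{<j}}(X)$. Its *failure probability* is
$$\Gamma=\Pr\big[M_{Y_{<j}}(X)\not\approx_\epsilon M_{Y_{<j}}(X')\text{ for some }j\le k\big].$$

Outside this event, the likelihoods of the transcript under $X$ and $X'$ are within a factor $e^{k\epsilon}$. In the fixed setting, $\Gamma\le k\gamma$.

### C. Orthogonal Decomposition

Fix $P$, and discard the points of $\mathcal X$ of probability zero. Let $F$ map $\mathcal X^n$ to a Hilbert space, with $\|F\|^2=\mathbb E\|F(X)\|^2$. Let $E_i$ average over coordinate $i$. The Efron–Stein decomposition [4, Chapter 8] is the orthogonal sum
$$F=\sum_{T\subseteq[n]}F^{=T},\qquad F^{=T}=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,F .$$
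We write $F^{\le d}$ and $F^{>d}$ for the sums over $|T|\le d$ and $|T|>d$. The function $F$ has *degree at most $d$* if $F^{>d}=0$.

Let $\tilde X$ be obtained from $X$ by redrawing each record independently with probability $\tau$. Orthogonality gives
$$\sum_T|T|\,\|F^{=T}\|^2=\tfrac12\sum_i\mathbb E\|F(X)-F(X^{(i)})\|^2,\tag{2}$$
$$\tfrac12\mathbb E\|F(X)-F(\tilde X)\|^2=\sum_T\big(1-(1-\tau)^{|T|}\big)\|F^{=T}\|^2\le\tau\sum_T|T|\,\|F^{=T}\|^2.\tag{3}$$

## III. The Tower Framework

The domain is $[n]$. Let $b_j(x)=1$ if bin $j$ is a singleton of $x$, and $b_j(x)=0$ otherwise. Put $b^m=(b_1,\dots,b_m)$. A vector $v\in\{0,1\}^m$ is *heavy* if it has at least $m/4$ ones. For $J\subseteq[n]$, set
$$p=(1-1/n)^{n-1},\qquad t=\epsilon n/120,\qquad R_J(x)=\sum_{j\in J}(b_j(x)-p).$$
For $n\ge2$ we have $1/e\le p\le1/2$.

### A. The Building Blocks

*1) Singleton Reports.*

- **Report**$(I)$, for a set $I$ of at most $\gamma n/4$ bins, outputs $(b_j(x))_{j\in I}$.
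- **Extend**$(v,m')$ takes a heavy $v\in\{0,1\}^m$ with $m\ge128$, and an integer $m'$ with $m\le m'\le\min\{n,2^{m/8}\}$. It outputs $b^{m'}(x)$ if $b^m(x)=v$, and $\bot$ otherwise.

*2) Conversion of the $\epsilon$ Budget.* The next two mechanisms recover $\Omega(n\epsilon^2)$ singleton bits exactly, even when $\gamma$ is only $4/n$.

- **Sketch** outputs a set $J$ containing each $j$ independently with probability $\frac12(1+\epsilon b_j(x)/4)$.
- **Seed**$(J)$ puts $m=\lfloor\epsilon t/4\rfloor=\lfloor n\epsilon^2/480\rfloor$ and $\lambda(x)=\frac\epsilon2\max\{R_J(x)-t,0\}$. It samples a vector from $\{0,1\}^m$, giving weight $e^{\lambda(x)}$ to $b^m(x)$ and weight $1$ to every other vector.

*3) Disclosure.*

- **Dump**$(A)$, for a set $A$ of histograms, outputs the histogram of $x$ if it lies in $A$, and $\bot$ otherwise.

### B. The Framework

Let $K$ be a large integer constant.

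**Step 1:** If $\epsilon^2\le K\gamma$, run Report on at most $K$ consecutive blocks to obtain $v_0=b^{m_0}(x)$, where $m_0=\min\{n,K\lfloor\gamma n/4\rfloor\}$. Otherwise run Sketch and then Seed. In that case let $v_0$ be the output of Seed and $m_0$ its length.

**Step 2:** While $m_i<n$, set $m_{i+1}=\min\{n,\lfloor2^{m_i/8}\rfloor\}$ and let $v_{i+1}$ be the output of Extend$(v_i,m_{i+1})$.

**Step 3:** When $m_r=n$, run Dump$(\{x:b^n(x)=v_r\})$.

If some $v_i$ is $\bot$ or is not heavy, all later mechanisms output $\bot$.

## IV. Analysis

### A. Privacy Analysis

In this subsection $\mathcal X$ and $P$ are arbitrary. Call $\varphi:\mathcal X^n\to[0,1]$ *$\eta$-global* if
$$\mathbb E[\varphi(X)\mid X_S=z]\le8^{|S|}\eta\quad\text{for all }S\subseteq[n],\ z\in\mathcal X^S.$$
We first show that a guarantee for all distributions survives the fixing of a few records.

**Lemma IV.1.** *Let $\psi(x,x')\in[0,1]$ depend only on the two multisets, and suppose that $\mathbb E\psi\le\eta$ for every $Q$-pair. Then a $P$-pair satisfies*
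$$\mathbb E[\psi(X,X')\mid X_S=z]\le4^{|S|}\eta .$$
*In particular, $x\mapsto\mathbb E[\psi(X,X')\mid X=x]$ is $\eta$-global.*

*Proof.* Let $s=|S|$. Define $Q$ by first drawing a label. Each $j\in S$ is drawn with probability $1/(n+1)$ and produces the record $z_j$. Otherwise the label is $*$ and the record is drawn from $P$.

In a $Q$-pair, consider the event that every label in $S$ occurs exactly once in $X$ and the replacement record has label $*$. Its probability is
$$\frac{n!}{(n-s)!}\cdot\frac{(n+1-s)^{n+1-s}}{(n+1)^{n+1}}=\prod_{m=n+1-s}^{n}\Big(\frac m{m+1}\Big)^{m+1}\ge4^{-s}.$$
Given this event, the two multisets are distributed as those of a $P$-pair given $X_S=z$. Since $\psi\ge0$, the claim follows. ∎

The next lemma says that a low-degree function cannot concentrate on a global event. It is a variant of global hypercontractivity [5], [6]. The function $g$ itself need not be global.

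**Lemma IV.2.** *If $\varphi$ is $\eta$-global and $g:\mathcal X^n\to\mathbb R$ has degree at most $d$, then $\mathbb E[\varphi g^2]\le9^d\sqrt\eta\,\|g\|^2$.*

*Proof.* For an arbitrary $g$, define $Ng=\sum_T3^{-|T|}g^{=T}$ and
$$W_g(x)=\sum_T\sum_{S\subseteq T}2^{-|T\setminus S|}\,16^{-|S|}\;\mathbb E\big[(g^{=T})^2\mid X_S=x_S\big].$$
The terms with $S=T$ show that $W_g(x)=0$ forces $Ng(x)=0$. We read $0/0$ as $0$. We prove by induction on $n$ that
$$\mathbb E\big[(Ng)^4/W_g\big]\le\|g\|^2.\tag{4}$$

For $n=0$ this is an equality. Otherwise write $x=(u,x')$ and $g(u,x')=\bar g(x')+g_u(x')$, where $\bar g=E_1g$. Fix $x'$ and put
$$A=N\bar g(x'),\quad H_u=Ng_u(x'),\quad w=W_{\bar g}(x'),\quad w_u=W_{g_u}(x'),\quad\bar w=\mathbb E_uw_u .$$
Then $\mathbb E_uH_u=0$. Splitting the sums according to whether $1\notin T$, $1\in T\setminus S$ or $1\in S$ gives
$$Ng=A+H_u/3,\qquad W_g=w+\bar w/2+w_u/16 .$$

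For real $c$, the inequality $4Ac^3\le2A^2c^2+2c^4$ gives
$$(A+c)^4\le A^2(A^2+4Ac+8c^2)+3c^4.$$
Both terms on the right are nonnegative. Take $c=H_u/3$, and bound $W_g$ below by $w+\bar w/2$ for the first term and by $w_u/16$ for the second. The part linear in $H_u$ averages to zero, so
$$\mathbb E_u\frac{(Ng)^4}{W_g}\le\frac{\big(A^2+\frac49\mathbb E_uH_u^2\big)^2}{w+\bar w/2}+\frac{48}{81}\,\mathbb E_u\frac{H_u^4}{w_u}.$$
By two applications of Cauchy–Schwarz, the first fraction is at most
$$\frac{A^4}w+\frac{32}{81}\,\frac{(\mathbb E_uH_u^2)^2}{\bar w}\le\frac{A^4}w+\frac{32}{81}\,\mathbb E_u\frac{H_u^4}{w_u}.$$
The total is at most $A^4/w+\mathbb E_u[H_u^4/w_u]$. By induction, its average over $x'$ is at most $\|\bar g\|^2+\mathbb E_u\|g_u\|^2=\|g\|^2$. This proves (4).

Since $\varphi$ is $\eta$-global,
$$\mathbb E[\varphi W_g]\le\eta\sum_T\sum_{S\subseteq T}2^{-|T\setminus S|}\,2^{-|S|}\,\|g^{=T}\|^2=\eta\|g\|^2 .$$
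Cauchy–Schwarz, (4) and $\varphi^2\le\varphi$ now give $\mathbb E[\varphi(Ng)^2]\le\sqrt\eta\,\|g\|^2$. Finally, apply this inequality to $N^{-1}g$. Its squared norm is at most $9^d\|g\|^2$ when $g$ has degree at most $d$. ∎

We now represent an iteration as a linear map. Let $G=(G_y)_y$ be an $\ell^2$-valued function on $\mathcal X^n$, indexed by the histories of length $j-1$. Define
$$(U_jG)_{(y,o)}(x)=G_y(x)\sqrt{M_y(x)(o)},$$
where $o$ ranges over the next output. At each $x$ this applies a linear isometry $U_{j,x}$ to $G(x)$. Hence $U_j$ preserves norms.

**Lemma IV.3.** *In an $(\epsilon,\gamma)$-protocol, suppose that $G$ has degree at most $d$ and $\|G\|\le1$. Then for every integer $D\ge1$,*
$$\|(U_jG)^{>D}\|^2\le8\cdot9^d\sqrt{\kappa/D}.$$

*Proof.* Take $\tau=1/D$. Put $h_y(x,x')=h(M_y(x),M_y(x'))$ and $\varphi_y(x)=\mathbb E[h_y(X,\tilde X)\mid X=x]$.

We claim that $\varphi_y$ is $\tau\kappa$-global. Condition on $X_S=z$, with $|S|=s$. Some record in $S$ is redrawn with probability at most $\tau s$, and $h_y\le1$. When none is redrawn, apply (2) and (3) to $\sqrt{M_y}$ as a function of the other records. This gives
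$$\mathbb E[\varphi_y\mid X_S=z]\le\tau s+\tau\sum_{i\notin S}\mathbb E[h_y(X,X^{(i)})\mid X_S=z].$$
The sum is at most $n\,\mathbb E[h_y(X,X')\mid X_S=z]$, which is at most $4^s\kappa$ by (1) and Lemma IV.1. Since $s+4^s\kappa\le8^s\kappa$, the claim holds.

Next, write
$$U_jG(X)-U_jG(\tilde X)=(U_{j,X}-U_{j,\tilde X})G(X)+U_{j,\tilde X}\big(G(X)-G(\tilde X)\big).$$
By Lemma IV.2 and (3),
$$\tfrac12\mathbb E\|U_jG(X)-U_jG(\tilde X)\|^2\le2\sum_y\mathbb E[\varphi_yG_y^2]+\mathbb E\|G(X)-G(\tilde X)\|^2\le2\cdot9^d\sqrt{\tau\kappa}+2\tau d .$$
The right side is at most $4\cdot9^d\sqrt{\kappa/D}$. By (3), the left side is at least $\frac12\|(U_jG)^{>D}\|^2$, because $(1-1/D)^{|T|}\le1/2$ for $|T|>D$. ∎

**Theorem IV.4 (Composition).** *For $\delta\in(0,1)$, define $d_1=\lceil625\kappa/\delta^2\rceil$ and $d_{j+1}=2^{16d_j}$. If $d_{k+1}\le n$, then every $(\epsilon,\gamma)$-protocol with $k$ iterations has $\Gamma\le\delta$, for every finite $\mathcal X$ and every $P$. In particular, this holds whenever $k\le L-C_\delta$, where $C_\delta$ depends only on $\delta$.*

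*Proof.* Let $B=625/\delta^2$ and $d_0=0$. Define
$$G^{(0)}=F^{(0)}=1,\qquad G^{(j)}=U_jG^{(j-1)},\qquad F^{(j)}=(U_jF^{(j-1)})^{\le d_j}.$$
Then $G^{(k)}_y(x)^2$ is the probability of the transcript $y$ on $x$, and $\|F^{(j)}\|\le1$. Since each $U_j$ is an isometry,
$$\|G^{(k)}-F^{(k)}\|\le\sum_{j=1}^k\|(U_jF^{(j-1)})^{>d_j}\|.$$

By Lemma IV.3, the first term is at most $3B^{-1/4}$. For $j\ge2$, put $d=d_{j-1}\ge\kappa$. Using $d\,9^d\le16^d$, the square of the $j$-th term is at most $8\cdot9^d\sqrt d\cdot256^{-d}\le8\cdot16^{-d}$. The numbers $d_1,d_2,\dots$ are distinct integers, each at least $B$. Therefore
$$\|G^{(k)}-F^{(k)}\|\le3B^{-1/4}+4\cdot4^{-B}.$$

For a fixed transcript $y$, let $\psi_y(x,x')$ indicate that $M_{y_{<j}}(x)\not\approx_\epsilon M_{y_{<j}}(x')$ for some $j$. Its mean is at most $k\gamma$ for every $Q$-pair. By Lemma IV.1, $\varphi_y(x)=\mathbb E[\psi_y\mid X=x]$ is $k\gamma$-global.

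The transcript and $X'$ are independent given $X$, so $\Gamma=\sum_y\mathbb E[\varphi_y\,(G^{(k)}_y)^2]$. The triangle inequality, $\varphi_y\le1$ and Lemma IV.2 give
$$\sqrt\Gamma\le\|G^{(k)}-F^{(k)}\|+\big(9^{d_k}\sqrt{k\gamma}\big)^{1/2}.\tag{5}$$
We have $k\gamma\le k\kappa/n\le d_k^2/d_{k+1}$, so the last term is at most $4^{-d_k}\le4^{-B}$. Thus
$$\sqrt\Gamma\le3B^{-1/4}+5\cdot4^{-B}\le5B^{-1/4}=\sqrt\delta .$$

Finally, $32d_{j+1}\le2^{32d_j}$. Hence $\log^*d_{k+1}\le k+\log^*(32d_1)\le k+\log^*\kappa+O_\delta(1)$. For a suitable $C_\delta$ and $k\le L-C_\delta$, this is less than $\log^*n$, and so $d_{k+1}<n$. ∎

### B. Attack Analysis

We use a second description of a $Q$-pair. Draw $Z\sim Q^{n+1}$ and two distinct uniformly random positions. Delete the first position to get $X$, and delete the second instead to get $X'$. As a pair of multisets, this is a $Q$-pair.

**Lemma IV.5.**

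1. *For any number of i.i.d. records from any $Q$, $s$ given bins are all singletons with probability at most $2^{1-s}$.*
2. *Given $Z$, the singleton bits of $X$ and $X'$ differ on a given set of $m$ bins with probability at most $4m/n$.*
3. *For uniform $X$, the vector $b^m(X)$ is heavy with probability at least $1-600/m$.*

*Proof.* (1) With $a\ge s$ records and bin probabilities $q_j$, the probability is
$$\frac{a!}{(a-s)!}\Big(\prod_jq_j\Big)\Big(1-\sum_jq_j\Big)^{a-s}.$$
This multinomial likelihood is maximized at $q_j=1/a$, where it equals $\prod_{i=a-s+1}^a(1-1/i)^{i-1}$. Each factor with $i\ge2$ is at most $1/2$.

(2) Deleting a record of $Z$ changes one of these bits only if the record lies in one of the $m$ bins and that bin holds one or two records. There are at most $2m$ such records. Take a union bound over the two deletions.

(3) The number of ones has mean $pm\ge m/e$. Replacing a record changes it by at most $2$. By identity (2) and part 2, its variance is at most $\frac n2\cdot4\cdot\frac{4m}n=8m$. Chebyshev's inequality finishes the proof, since $8/(1/e-1/4)^2<600$. ∎

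**Lemma IV.6.** *For all admissible arguments:*

1. *Report is $(0,\gamma)$-RDP, and Extend is $(0,4/n)$-RDP.*
2. *Dump$(A)$ is $(0,\,2\sup_QQ^n(A))$-RDP.*
3. *Sketch is $\epsilon$-DP.*
4. *If $n\epsilon^2$ exceeds an absolute constant, Seed is $(\epsilon,4/n)$-RDP. On uniform $X$, Sketch followed by Seed then returns $b^m(X)$ with probability $1-e^{-\Omega(n\epsilon^2)}$.*

*Proof.* (1) Report is covered by Lemma IV.5(2). For Extend, fix $s=\lceil m/4\rceil$ bins on which $v$ equals one. The two outputs can differ only if $b^{m'}(X)\ne b^{m'}(X')$ and one of $X,X'$ passes the test.

Passing the test implies that at least $s-1$ of the fixed bins are singletons of $Z$. This event depends only on $Z$, and has probability at most $s2^{2-s}$ by Lemma IV.5(1). The failure probability is therefore at most
$$s2^{2-s}\cdot\frac{4m'}n\le\frac4n\,(m+4)\,2^{-m/8}\le\frac4n .$$

(2) The outputs agree unless $X\in A$ or $X'\in A$.

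(3) Replacing a record changes at most two bits $b_j$. Each changes the probability of any output by a factor of at most $(1-\epsilon/4)^{-1}\le e^{\epsilon/2}$.

(4) Under any $Q$ we have $\mathbb Eb_j=nq_j(1-q_j)^{n-1}\le p$. Replacing a record changes $R_J$ by at most $2$. For every fixed $J$, every $Q$ and every $u\ge0$, McDiarmid's inequality gives
$$Q^n(R_J>u)\le e^{-u^2/(2n)}.\tag{6}$$

Suppose that $b^m(X)=b^m(X')$. The logarithm of each output probability of Seed is $1$-Lipschitz in $\lambda$, and $|\lambda(X)-\lambda(X')|\le\epsilon$. So the two output distributions satisfy $\approx_\epsilon$. They also do if $\lambda(X)=\lambda(X')=0$, since both are then uniform.

A failure thus requires both $b^m(X)\ne b^m(X')$ and $\max\{R_J(X),R_J(X')\}>t$. The latter implies $R_J(Z_1,\dots,Z_n)>t-2\ge t/2$. By (6) and Lemma IV.5(2), the failure probability is at most $(4m/n)\,e^{-t^2/(8n)}$. Since $m\le n\epsilon^2/480$ and $t^2/n=n\epsilon^2/14400$, this is at most $4/n$ for large $n\epsilon^2$.

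Now let $X$ be uniform and let $J$ be the output of Sketch. Then
$$\mathbb ER_J(X)=\sum_j\mathbb E\Big[\tfrac12\big(1+\tfrac\epsilon4b_j\big)(b_j-p)\Big]=\frac{\epsilon n\,p(1-p)}8\ge3t .$$
Generate $J$ from $n$ independent uniform variables, one per bin. Each of them affects $R_J(X)$ by at most $1$, and each record affects it by at most $2$. McDiarmid's inequality gives
$$\Pr[R_J(X)<2t]\le e^{-2t^2/(5n)}.\tag{7}$$
When $R_J(X)\ge2t$, we have $\lambda(X)\ge\epsilon t/2\ge2m$. Seed then errs with probability at most $2^me^{-2m}\le e^{-m}$. ∎

**Theorem IV.7 (Matching Attack).** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $n\ge C_\delta$ and $\gamma\ge4/n$, then Tower, with a suitable $K=K(\delta)$, is an $(\epsilon,\gamma)$-protocol with at most $L+C_\delta$ iterations. For $X$ uniform on $[n]^n$, it outputs the histogram of $X$ with probability at least $1-\delta$. In particular, $\Gamma\ge1-\delta-1/n$.*

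*Proof.* Let $n\ge K$. We first check that
$$m_0\ge\max\{K/240,\ \kappa/2000\}.$$
If $\epsilon^2\le K\gamma$, then $\kappa\le2K\gamma n$, so $K\lfloor\gamma n/4\rfloor\ge\max\{K,\kappa/16\}$. Also $n\ge\max\{K,\kappa/2\}$. If $\epsilon^2>K\gamma$, then $n\epsilon^2\ge\max\{4K,\kappa/2\}$ and $m_0\ge n\epsilon^2/960$. The bound follows in both cases.

*Privacy of each iteration.* For large $K$ we have $m_0\ge128$, and Lemma IV.6 covers Steps 1 and 2 for every history. In Step 3 the vector $v_r$ is heavy. By Lemmas IV.5(1) and IV.6(2), Dump has failure parameter at most $2^{2-n/4}\le4/n$.

*Number of iterations.* Every pass through Step 2, except possibly the last, has $m_{i+1}/16\ge2^{m_i/16}$. Hence
$$r\le\log^*n-\log^*(m_0/16)+1\le L+O(1).$$
Steps 1 and 3 add at most $K+1$ iterations.

*Success.* Step 1 returns $b^{m_0}(X)$ except with probability $e^{-\Omega(K)}$. If it does, and every $b^{m_i}(X)$ is heavy, then all tests pass and the histogram is published. The sequence $(m_i)$ is deterministic and at least doubles at every step but the last. By Lemma IV.5(3), some $b^{m_i}(X)$ is not heavy with probability at most $\sum_i600/m_i\le1800/m_0$. For large $K$ the total error is at most $\delta$.

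Finally, $X$ and $X'$ have different histograms with probability $1-1/n$. If they do and the histogram of $X$ is published, the last iteration fails. ∎

The same tools treat one learning release followed by one prediction release with its own parameters.

**Theorem IV.8 (Two Phases).** *Let $M$ be $(\epsilon,\gamma)$-RDP, let $Y\sim M(X)$, and let each $M_y$ be $(\epsilon',\eta)$-RDP, where $0<\eta<1$.*

1. *For every $P$-pair,*
$$\Pr[M_Y(X)\not\approx_{\epsilon'}M_Y(X')]\le\frac{18\kappa}{\ln(1/\eta)}+2\eta^{1/4}.$$
2. *There are absolute constants $c,C>0$ such that, whenever $\kappa\ge C$, some such mechanisms on $[n]$ with $\epsilon'=0$ and $\eta=e^{-c\kappa}$ publish the histogram of a uniform $X$ with probability at least $1-C/\kappa$.*

*Proof.* For part 1, let $G=\sqrt M$. Equations (1) and (2) give $\|G^{>d}\|^2\le\kappa/(d+1)$. Argue as for (5), with $G^{\le d}$ as the approximation and $\psi_y$ as the failure indicator of $M_y$. The square root of the probability is at most
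$$\sqrt{\kappa/(d+1)}+3^d\eta^{1/4}.$$
Take $d=\lfloor\ln(1/\eta)/9\rfloor$, so that $3^d\le\eta^{-1/8}$, and square.

For part 2, suppose first that $\gamma\ge\epsilon^2$. Report the first $m=\lfloor\gamma n/4\rfloor\ge\kappa/16$ bits. If the result $v$ is heavy, run Dump$(\{b^m=v\})$, and otherwise output $\bot$. By Lemmas IV.5 and IV.6, the second mechanism has failure parameter at most $2^{2-m/4}$, and it publishes with probability at least $1-600/m$.

If $\gamma<\epsilon^2$, run Sketch and then Dump$(\{R_J>t\})$. The claim follows from (6), (7) and $t^2/n\ge\kappa/28800$. ∎

### C. Discussion

**Size of the Threshold.** Since $\log^*n$ grows so slowly, the practical message is negative. Theorem IV.4 is informative only when $\epsilon^2+\gamma$ is small, and its main role is to show that Tower is optimal. For constant $\epsilon$ and $\gamma$, as used in [1], we have $\kappa=\Theta(n)$. Two releases can then disclose the histogram even if the second has $\eta=e^{-\Omega(n)}$.

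**A Guarantee for One Distribution.** In [1], [3], RDP is required for a single $P$. Our attacks meet this weaker requirement, but Theorem IV.4 fails under it. Let $P$ be uniform on $[n^2]$. Publish the largest record $y$, and then run Dump on the databases containing $y$. Under $P$, each mechanism has failure probability at most $2/n$. Together they always publish the histogram.

**Order-Dependent Mechanisms.** Theorem IV.4 also fails if mechanisms may use the order of the records. Publish $y=X_1$, which changes with probability at most $1/n$. Then publish the database if $y$ occurs at position 1 and nowhere else. Under any $Q$ this event has probability $Q(y)(1-Q(y))^{n-1}\le1/n$. For $P$ uniform on $[n^2]$, the attack succeeds with probability at least $1-1/n$.

**Fresh Excerpts.** Suppose that each iteration reads only a new excerpt, independent of the earlier ones. The excerpt is then i.i.d. given the history, and each record enters one mechanism. Its failure probability remains at most $\gamma$ for any number of iterations.

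## V. Related Work

Hall, Rinaldo and Wasserman [2] introduced RDP for permutation-invariant mechanisms and an unknown distribution. They proved composition for mechanisms fixed in advance. Their histogram mechanism departs from ordinary DP only when $\gamma\ge2|\mathcal X|/n$, which meets our condition $\gamma\ge4/n$. Rubinstein and Aldà [3] obtain RDP by sampling the sensitivity, and DPOAD [1] places their sampler in a feedback loop.

Bassily and Freund [8] prove adaptive composition for typical stability, and point out that conditioning on earlier outputs invalidates the union bound. Their notion compares two independent databases, so it is far more demanding than RDP. Breutigam and Reischuk [9] compose adaptive queries on disjoint random parts of a database.

Dwork et al. [10] bound the max-information of $\epsilon$-DP mechanisms on i.i.d. data by roughly $n\epsilon^2$. When the first mechanism is $\epsilon$-DP, their bound already gives a version of Theorem IV.8(1) with a better tail. Rogers et al. [11] extend it to approximate DP with a very small additive term. No such domain-independent bound holds for RDP, since publishing one record can carry arbitrarily much information. Lemmas IV.1 and IV.2 take its place.

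Using an early output to unlock a later mechanism is a known idea. Rogers et al. [11] use it for a two-step reconstruction attack. Composition also fails for post hoc generalization [12] and for Pufferfish privacy [13]. Sketch is randomized response, used to correlate with the database as in [14]. Our additions are a key that is rare under all i.i.d. distributions, its repeated exponential amplification, and the proof that this rate is optimal.

Global hypercontractivity is due to Keevash, Lifshitz, Long and Minzer [5], and was sharpened by Keller, Lifshitz and Marcus [6]. The proof of (4) adapts the inductive fourth-moment argument behind Bonami's lemma [4] and its extension to product spaces [7]. Lemma IV.1 is in the spirit of de Finetti reductions [15]. Tracking the degree of square-root amplitudes is borrowed from the polynomial method for quantum queries [16].

## VI. Conclusion

We studied histogram mechanisms that satisfy RDP under every distribution and are applied with feedback to one database. For $\epsilon\le1$ and $\gamma\ge4/n$, their guarantee lasts for $\log^*n-\log^*(n(\epsilon^2+\gamma))$ iterations, up to an additive constant. Within a constant number of further iterations, the whole histogram can be exposed. An iterative outsourcing scheme that runs longer needs fresh records or a privacy argument specific to its mechanisms. Theorems IV.4 and IV.8 also hold for $\gamma<4/n$, but we have not determined the exact number of safe iterations in that range.
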